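# CONVERGENCE AND CHAOS IN ITERATIVE METHODS FOR ROBUST ESTIMATION WITH BIVARIATE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst case of an expectation with two i.i.d. inputs can be sought by repeatedly reweighting a benchmark distribution. We ask whether the resulting distributions converge when the input is continuous. We consider the algorithm of Lam and Ghosh, its exponential-weights version, and the continuous-time replicator equation. Without a distance constraint, all three are universal. With polynomial costs on the unit square and suitable benchmarks, they asymptotically reproduce every orbit of a $C^1$-dense set of inward-pointing vector fields on a ball of any dimension. The iterates can thus cycle or be chaotic while the objective tends to its global maximum. For other polynomial costs, no limit point is stationary. In the positive direction, an entropy identity shows that the small-step exponential scheme and the replicator equation converge in total variation, for any bounded cost, if the gaps to the limiting value are summable. Consequently these two schemes converge when the cost is analytic on a cube, the benchmark has a density, and the iterates remain in a $\chi^2$-ball. Analyticity cannot be weakened to infinite differentiability.

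## 1 INTRODUCTION

A simulation estimate depends on an input distribution that is rarely known exactly. One way to measure this dependence is to optimize the output over a neighborhood of a benchmark $P_0$ (Glasserman and Xu 2014; Ghosh and Lam 2019). For two i.i.d. inputs the program is

$$\max\ F(P)=\iint h\,dP\,dP\qquad\text{subject to}\qquad \chi^2(P,P_0)\le\eta. \tag{1}$$

Lam and Ghosh (2013) approached this non-convex program by multiplicative steepest ascent. The method returns a value, together with a distribution that is meant to describe the adverse scenario. The values converge because they increase. Their Proposition 1 asserts that the distributions also converge, for every bounded cost, when $\eta=\infty$. Its proof shows that the variance of the gradient tends to zero, which is a weaker statement.

There are good reasons to expect convergence. In the small-step limit the method becomes the replicator equation with a symmetric payoff, also known as the selection equation or the Fisher–Rao gradient flow of $F$. On a finite set, every trajectory of this equation converges (Losert and Akin 1983). So does every bounded gradient trajectory of an analytic function in finite dimensions (Łojasiewicz 1984).

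On a continuum, the results we know concern the stability of particular rest points (Oechssler and Riedel 2002) or assume a form of concavity (Jabin and Raoul 2011; Chizat 2022). Known examples of complicated behavior in related dynamics give up symmetry of the payoff (Smale 1976; Andrade, Frongillo, and Piliouras 2021), monotonicity of the objective (Palaiopanos, Panageas, and Piliouras 2017), or analyticity (Anagnostides et al. 2026). The following example keeps all three.

**Example 1** Let $(x_1,x_2,x_3)=(0.6,0.75,0.9)$ and $r(x)=\prod_i(1-x/x_i)^2$. Let $l_i$ be the cubic with $l_i(0)=0$ and $l_i(x_j)=\delta_{ij}$. Let $M$ be the rock–paper–scissors matrix with $M_{ii}=0$, $M_{i,i+1}=-2$ and $M_{i,i-1}=1$, with indices modulo 3. Put

$$h(x,y)=-r(x)-r(y)+2\varepsilon\sum_{i,j}M_{ij}\big[r(x)l_j(x)l_i(y)+r(y)l_j(y)l_i(x)\big].$$

For every small $\varepsilon>0$, the unconstrained algorithm started from the uniform distribution on $[0,1]$ has no weak limit.

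Our main result, Theorem 1, extends this example to a dense set of dynamics in every dimension. The mechanism is as follows. The iterates concentrate in peaks of width $k^{-1/2}$. Symmetry of $h$ requires that, if the spread of peak $j$ affects the payoff of peak $i$, then the mass of peak $i$ affects the curvature at peak $j$. Peak $j$ absorbs this second effect by adjusting its width. To leading order only the first effect acts on the masses, and it need not be symmetric.

Section 2 states the algorithms. Section 3 proves universality and shows that even first-order stationarity can fail. Section 4 proves the convergence results for the exponential and continuous-time schemes, and gives smooth counterexamples inside any $\chi^2$-ball for all three. Section 5 verifies Example 1.

Our counterexamples use specially constructed costs, and we make no claim about generic ones. We also leave open whether the original step rule converges for analytic costs when $\eta<\infty$.

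## 2 THE ALGORITHMS

We take $h$ bounded and, without loss of generality, symmetric. Write $E_k$ for expectation under the iterate $P_k$, and set

$$L_k=\frac{dP_k}{dP_0},\qquad F_k=F(P_k),\qquad H_k(x)=2\int h(x,y)\,dP_k(y),\qquad \bar H_k=H_k-2F_k.$$

We call $H_k$ the symmetrization under $P_k$. The three schemes are as follows.

**(LG)** The update of Lam and Ghosh (2013) is $L_{k+1}=L_k(1+\tau_k\bar H_k)$, where $\tau_k$ is the smallest of:

1. the line-search step $\tau_k^A=-Var_k(H_k)/\big(2E_k[h(X,Y)\bar H_k(X)\bar H_k(Y)]\big)$, used only if the denominator is negative;
2. the positivity limit $\tau_k^B=1/\max_{\operatorname{supp}P_k}(-\bar H_k)$;
3. the largest step that keeps $\chi^2(P_{k+1},P_0)\le\eta$.

These are their $A_k,B_k,C_k$ divided by $sd_k(H_k)$. The values $F_k$ increase. The algorithm stops if it reaches the boundary of the ball or if $Var_k(H_k)=0$.

**(E)** The exponential update is $L_{k+1}\propto L_k\exp(\tau H_k)$, with a fixed $\tau>0$.

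**(R)** The replicator equation is $\partial_kL_k=L_k\bar H_k$, with $k\ge0$ real.

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $\|\cdot\|_1$ for the total variation norm, and $d_W$ for the 1-Wasserstein distance, which metrizes weak convergence on $[0,1]$.

## 3 UNIVERSALITY FOR POLYNOMIAL COSTS

Throughout this section $\eta=\infty$.

**Theorem 1** *Fix one of the three schemes. Let $V$ be a $C^1$ vector field on the closed unit ball $\mathbb B\subset\mathbb R^d$ that points strictly inward on the boundary, and let $\delta>0$. There exist*

- *a symmetric polynomial $h$ with $-3\le h\le0$ on $[0,1]^2$, and a number $\varepsilon>0$,*
- *an inward-pointing field $\tilde V$ with $\|\tilde V-V\|_{C^1}<\delta$,*
- *a continuous injection $\Gamma$ from $\mathbb B$ into the distributions on a fixed finite subset of $[0,1]$,*

*with the following property. For every forward solution of $\dot\xi=\tilde V(\xi)$ in $\mathbb B$, there is a benchmark with a positive analytic density on $[0,1]$ such that*

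$$d_W\big(P_k,\Gamma(\xi(\varepsilon\log k))\big)=O(k^{-1/4}),\qquad F_k=O(1/k).$$

*For the solution with $\xi(0)=0$, the benchmark is uniform.*

The set of weak limit points of $P_k$ is therefore homeomorphic to the $\omega$-limit set of $\xi$. Hyperbolic attractors persist under $C^1$ perturbation (Katok and Hasselblatt 1995). Hence this set can be a circle or a hyperbolic strange attractor.

### 3.1 A Family of Costs

Take equally spaced nodes $x_1<\dots<x_N$ in $(1/2,1)$, and let $r(x)=\prod_i(1-x/x_i)^2$. Then $r(0)=1$, and on $[0,1]$

$$c\min_i(x-x_i)^2\le r(x)\le1-cx,\qquad r(x)=\kappa_i(x-x_i)^2+O(|x-x_i|^3),$$

where $\kappa_i^{-1/2}$ is proportional to $\binom{N-1}{i-1}$.

Given vectors $\varphi_i,\psi_i\in\mathbb R^d$, choose polynomial maps $\varphi,\psi$ that take these values at $x_i$ and vanish at $0$. Let $\Psi$ be the matrix with rows $\psi_i$. With $u=\varepsilon\varphi$, define

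$$h(x,y)=-r(x)\big(1-u(x)\cdot\psi(y)\big)-r(y)\big(1-u(y)\cdot\psi(x)\big). \tag{2}$$

Let the benchmark density be proportional to $f$. In Sub-sections 3.1 and 3.2, constants may depend on the nodes, on $\varphi$ and $\psi$, on the scheme, and on a bound for $\|\log f\|_{C^1}$. They do not depend on $k$ or $\varepsilon$. We take $\varepsilon$ small in terms of the same data, so that in particular $-3\le h\le0$.

Put $a_k=E_k\psi$ and $b_k=E_k[ru]$. Up to an additive constant, $H_k=2G_k$, where

$$G_k=-r(1-u\cdot a_k)+\psi\cdot b_k.$$

**Lemma 1** *Suppose that $|r(x)u(x)|\le C\varepsilon x$, as is the case for $u=\varepsilon\varphi$. Then (LG) never stops, and both discrete schemes have the form $L_{k+1}\propto L_k\exp\vartheta(G_k)$. Here $\vartheta(t)=\log(1+t)$ for (LG), and $\vartheta(t)=2\tau t$ for (E).*

*Proof.* Only (LG) needs an argument. We have $1+G_k=1-r+O(\varepsilon x)$, which vanishes at $0$ and is positive on $(0,1]$. The step $\tau_k^B$ therefore multiplies the density by a constant times $1+G_k$, and it preserves full support. Since $F_k\ge F_0$,

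$$\frac1{2\tau_k^B}=E_k[1+G_k]=1+\frac{F_k}2+O(\varepsilon)\ge 1-E_0r-O(\varepsilon)\ge c.$$

On the other hand,

$$\big|E_k[h\bar H_k\bar H_k]\big|=2\big|E_k[ru\bar H_k]\cdot E_k[\psi\bar H_k]\big|\le C\varepsilon\,Var_k(H_k).$$

Thus $\tau_k^A\ge c/\varepsilon>\tau_k^B$ whenever $\tau_k^A$ is used. Finally, $H_k$ is not constant. □

### 3.2 Reduction to a Differential Equation

Write $n=k+1$ and $\lambda=\vartheta'(0)$. Define

$$q_k=\frac1n\sum_{j<k}a_j,\qquad \zeta_k=\log f+\sum_{j<k}\vartheta(\psi\cdot b_j),\qquad z_k=\big(\zeta_k(x_i)-\tfrac12\log\kappa_i\big)_{i\le N}.$$

For (R), take $\vartheta(t)=2t$ and read $\sum_{j<k}$ as $\int_0^k dj$. The differences below then become derivatives, and the same estimates apply.

For $z\in\mathbb R^N$ and small $v\in\mathbb R^d$, put $\ell_i=1-\varphi_i\cdot v$ and

$$p_i(z,v)=\frac{e^{z_i}\ell_i^{-1/2}}{\sum_je^{z_j}\ell_j^{-1/2}},\qquad \alpha(z,v)=\sum_ip_i\psi_i,\qquad \beta(z,v)=\sum_i\frac{p_i\varphi_i}{2\ell_i}.$$

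These functions and their derivatives are bounded uniformly in $z$.

**Lemma 2** *With $p,\alpha,\beta$ evaluated at $(z_k,\varepsilon q_k)$,*

$$d_W\Big(P_k,\sum_ip_i\delta_{x_i}\Big)=O(n^{-1/3}),\qquad a_k=\alpha+O(n^{-1/3}),\qquad \lambda nb_k=\varepsilon\big[\beta+O(n^{-1/3})\big].$$

*Moreover, $E_kr=O(1/n)$.*

*Proof.* Suppose first that

$$\sum_{j<k}|b_j|\le1+\log n. \tag{3}$$

The claims are trivial for bounded $n$, so let $n$ be large. The density of $P_k$ is proportional to $\exp(\zeta_k+R_k)$, where

$$R_k=\sum_{j<k}\big[\vartheta(G_j)-\vartheta(\psi\cdot b_j)\big].$$

By (3), $\zeta_k$ has Lipschitz constant $O(\log n)$. The function $\vartheta$ is concave and $\vartheta'(\psi\cdot b_j)=\lambda+O(|b_j|)$. Hence

$$R_k\le-\lambda nr(1-u\cdot q_k)+Cr\log n. \tag{4}$$

Where $r\le1/2$, Taylor's formula also gives

$$R_k=-\lambda nr(1-u\cdot q_k)+O(r\log n+nr^2).$$

Consider the cell of points whose nearest node is $x_i$, and substitute $x=x_i+y/\sqrt n$. The exponent $\zeta_k(x)-\zeta_k(x_i)+R_k(x)$ is at most $C|y|-cy^2$ throughout the cell. For $|y|\le\log n$ it equals

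$$-\lambda\kappa_i\ell_iy^2+O(n^{-1/2}\log^3n).$$

The unnormalized mass of the cell is therefore

$$e^{\zeta_k(x_i)}\Big(\frac{\pi}{\lambda n\kappa_i\ell_i}\Big)^{1/2}\big(1+O(n^{-1/3})\big).$$

Conditionally on the cell, $|x-x_i|$ has mean $O(n^{-1/2})$, $nr$ has bounded mean, and $nr\varphi$ has mean $\varphi_i/(2\lambda\ell_i)+O(n^{-1/3})$. This proves all the claims under (3).

They imply $|b_k|\le C\varepsilon/n<1/n$. So (3) holds for all $k$, by induction for the discrete schemes and by continuity for (R). □

Lemma 2 gives the recursions

$$z_{k+1}-z_k=\frac\varepsilon n\big[\Psi\beta+O(n^{-1/3})\big],\qquad q_{k+1}-q_k=\frac1n\big[\alpha-q_k+O(n^{-1/3})\big]. \tag{5}$$

We eliminate $q_k$ by the standard Lyapunov–Perron construction. For a map $Q:\mathbb R^N\to\mathbb R^d$, put

$$\alpha_Q(z)=\alpha(z,\varepsilon Q(z)),\qquad W(z)=\Psi\beta(z,\varepsilon Q(z)),$$

and let $Z_s$ be the flow of $W$.

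**Lemma 3** *There is a map $Q$, bounded in $C^{2,1}$ uniformly in $\varepsilon$, such that*

$$Q(z)=\int_0^\infty e^{-t}\alpha_Q(Z_{-\varepsilon t}z)\,dt,\qquad \varepsilon\,DQ\,W=\alpha_Q-Q. \tag{6}$$

*Proof.* The maps with $C^{2,1}$ norm at most $K$ form a complete space in the supremum norm. If $\varepsilon K$ is small, then $\alpha_Q$ and $W$ have $C^{2,1}$ norms bounded independently of $K$. The first two derivatives of $Z_s$, and the Lipschitz constant of the second, are then at most $Ce^{C|s|}$.

For small $\varepsilon$, the integral in (6) thus has $C^{2,1}$ norm at most a constant independent of $K$. Take $K$ to be that constant. Changing $Q$ by $\Delta$ in supremum norm changes $\alpha_Q$ by $O(\varepsilon\Delta)$ and $Z_s$ by $O(\varepsilon\Delta e^{C|s|})$. The integral therefore defines a contraction, whose fixed point satisfies the first identity. Differentiating along the flow gives the second. □

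**Proposition 1** *There is a vector $z^\infty=z_0+O(\varepsilon)$, depending continuously on $\log f\in C^1$, such that*

$$z_k=Z_{\varepsilon\log n}(z^\infty)+O(n^{-1/4}),\qquad q_k=Q(z_k)+O(n^{-1/3}).$$

*Proof.* Let $e_k=q_k-Q(z_k)$. By (5) and (6),

$$e_{k+1}=\Big(1-\frac1n\Big)e_k+\frac1n\,O\big(\varepsilon|e_k|+n^{-1/3}\big).$$

Thus $|e_{k+1}|\le(1-\frac1{2n})|e_k|+Cn^{-4/3}$, and induction gives $e_k=O(n^{-1/3})$. Substituting in (5),

$$z_{k+1}=Z_{\varepsilon\log(1+1/n)}(z_k)+O(\varepsilon n^{-4/3}).$$

The points $Z_{-\varepsilon\log n}(z_k)$ therefore have increments $O(\varepsilon n^{C\varepsilon-4/3})$. They converge to some $z^\infty=z_0+O(\varepsilon)$. The convergence is uniform over the benchmarks considered, which gives continuity. Flowing forward again leaves an error $O(n^{2C\varepsilon-1/3})=O(n^{-1/4})$. □

### 3.3 Realizing a Given Vector Field

*Proof of Theorem 1.* Let $\sigma$ be the coordinatewise logistic function. Choose a polynomial map $v$, of degree at most $m\ge1$ in each variable, such that $v\circ\sigma$ is $C^1$-close to $V$ on $\mathbb B$.

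Let $B$ have $d$ independent Binomial$(m,1/2)$ coordinates. Tilting its law by $e^{B\cdot\xi}$ changes the success probabilities to $\sigma(\xi)$. Expanding $v$ in the Bernstein basis therefore gives a function $g$ with

$$v(\sigma(\xi))=\frac{E[g(B)e^{B\cdot\xi}]}{E[e^{B\cdot\xi}]}.$$

For the uniform benchmark, $p(z_0,0)$ is the Binomial$(N-1,1/2)$ law, whose largest atom tends to zero with $N$. For large $N$ we can thus assign values $\psi_i\in\{0,\dots,m\}^d$ whose law under $p(z_0,0)$ is arbitrarily close to that of $B$. Put $\varphi_i=2g(\psi_i)$. Then

$$\beta(z_0+\Psi\xi,0)\approx v(\sigma(\xi)),\qquad \alpha(z_0+\Psi\xi,0)\approx m\sigma(\xi), \tag{7}$$

with arbitrarily small errors in $C^2(\mathbb B)$.

Fix these data and take $\varepsilon$ small. Let $z^*$ be the vector $z^\infty$ of the uniform benchmark. With $z=z^*+\Psi\xi$, define

$$\tilde V(\xi)=\beta(z,\varepsilon Q(z)),\qquad \Gamma(\xi)=\sum_ip_i(z,\varepsilon Q(z))\,\delta_{x_i}.$$

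By Lemma 3 and (7), $\tilde V$ is as close to $V$ in $C^1$ as we wish. The mean of $\psi$ under $\Gamma(\xi)$ is $C^1$-close to $m\sigma(\xi)$, so its Jacobian has positive definite symmetric part. Hence $\Gamma$ is injective on $\mathbb B$. Solutions of $\dot\xi=\tilde V(\xi)$ satisfy

$$Z_s\big(z^*+\Psi\xi(0)\big)=z^*+\Psi\xi(s).$$

It remains to find a benchmark with $z^\infty=z^*+\Psi\xi(0)$. For $y\in\mathbb R^N$ with $|y|\le\|\Psi\|+2$, let $\log f$ be the Lagrange polynomial with values $y_i$ at the nodes. By Proposition 1, $z^\infty(y)=z^*+y+O(\varepsilon)$. The continuous map

$$y\mapsto y-z^\infty(y)+z^*+\Psi\xi(0)$$

sends this ball into itself. Brouwer's theorem provides the required benchmark, and $y=0$ serves when $\xi(0)=0$.

Lemma 2 and Proposition 1 give the bound on $d_W$. Finally, $F_k=-2E_kr+2a_k\cdot b_k=O(1/k)$. □

### 3.4 Failure of Stationarity

A local maximum of $F$ satisfies $\bar H(x)\le0$ for every $x$, since otherwise moving a little mass to $x$ increases $F$. In game-theoretic terms this is the Nash condition. Vanishing of $Var_k(H_k)$ does not imply it, even when every iterate has full support.

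**Theorem 2** *For each of the three schemes there is a symmetric polynomial cost on $[0,1]^2$ such that, from the uniform benchmark,*

$$\liminf_{k\to\infty}\ \max_x\bar H_k(x)>0.$$

*In particular, no weak limit point is first-order stationary.*

*Proof.* The current payoff depends on $a_k$, whereas the bound (4) on the density depends on the average $q_k$. We separate these two vectors.

*A convex cycle.* Take $d=2$ and a smooth $V$ with a hyperbolic attracting cycle through $0$ whose image under $\sigma$ is a circle. Carry out the preceding construction with approximations in $C^2$. Before choosing $\varepsilon$, translate all the $\psi_i$ by one vector so that the corresponding circle in (7) is centered at the origin. This does not change $\beta(z_0+\Psi\xi,0)$.

The field $\tilde V$ has a nearby hyperbolic cycle that attracts $0$. Along this cycle, $\alpha_Q$ traces a curve $\mathcal A$ that is $C^2$-close to a circle and hence bounds a convex region. Let $\mathcal Q$ be the curve traced by $Q$. By (6), each point of $\mathcal Q$ is an average of $\mathcal A$ with full support. Thus the convex hull of $\mathcal Q$ lies strictly inside $\mathcal A$. Since $Q=\alpha_Q+O(\varepsilon)$, this hull contains a fixed disc around $0$.

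By separation and compactness, there are vectors $u_1,\dots,u_I$ and $\gamma\in(0,1/4)$ such that

$$u_i\in\mathcal U:=\{w:\ w\cdot q\le1-2\gamma\ \text{for all }q\in\mathcal Q\},\qquad \max_iu_i\cdot a\ge1+2\gamma\ \text{ for all }a\in\mathcal A.$$

The set $\mathcal U$ is convex, is bounded independently of $\varepsilon$, and contains the range of $\varepsilon\varphi$.

*Modifying the cost.* Fix a closed interval $J\subset(1/2,1)$ on which $0<r\le\varepsilon$. Alter $\varepsilon\varphi$ on a subinterval of $J$ of length $\rho$, to obtain a continuous map $u^0$ into $\mathcal U$ that visits every $u_i$. Approximating $u^0(x)/x$ uniformly, choose a polynomial $u$ with $|u(x)-u^0(x)|\le\rho x$. Use this $u$ in (2). For $\rho\le\varepsilon$, Lemma 1 still applies.

Suppose that (3) holds and that $u\cdot q_k\le1-\gamma$ on $[0,1]$. Then (4) gives

$$P_k(J)\le n^C\exp\big(-\lambda\gamma n\min_Jr\big)$$

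for large $n$. Off $J$ we have $|u-\varepsilon\varphi|\le\rho$. The proof of Lemma 2 therefore gives the same conclusions, with errors that tend to zero as $n\to\infty$ and $\rho\to0$.

*Trapping the iterates.* Consider the system

$$\dot\xi=\varepsilon\beta(z^*+\Psi\xi,\varepsilon q),\qquad \dot q=\alpha(z^*+\Psi\xi,\varepsilon q)-q. \tag{8}$$

By (6), $q-Q(z^*+\Psi\xi)$ decays exponentially. The cycle of $\tilde V$ therefore lifts to an asymptotically stable cycle of (8). Choose a neighborhood $\mathcal N$ of it on which $w\cdot q\le1-\frac32\gamma$ for all $w\in\mathcal U$, and $\max_iu_i\cdot\alpha\ge1+\frac32\gamma$.

An asymptotically stable cycle has a smooth strict Lyapunov function (Wilson 1969). Hence an Euler scheme for (8) stays in $\mathcal N$ forever, provided that it starts close enough to the cycle and that its steps and its errors in the vector field are small enough.

Choose $k_0$ large. By Proposition 1, the unmodified iteration has $z_{k_0}$ close to $z^*+\Psi\xi_{k_0}$, for a point $(\xi_{k_0},q_{k_0})$ close to the cycle. As $\rho\to0$, $u$ tends to $\varepsilon\varphi$ boundedly in measure. For small $\rho$ the modified iteration therefore has the same property, and satisfies $|b_k|<1/n$ up to time $k_0$.

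For $k\ge k_0$ put $\xi_{k+1}=\xi_k+\lambda b_k$. While $(\xi_k,q_k)\in\mathcal N$ and (3) holds, the modified Lemma 2 gives $|b_k|<1/n$. It also shows that $(\xi_k,q_k)$ takes an Euler step for (8), of size $1/n$ and with a small error. Here we use that $z_k-z^*-\Psi\xi_k$ changes in total by only $O(\sum_{k\ge k_0}|b_k|^2)=O(1/k_0)$. So both conditions persist for all $k\ge k_0$.

It follows that $u(x)\cdot a_k\ge1+\gamma$ for some $x\in J$, while $E_kG_k\to0$ and $b_k\to0$. Thus $\max\bar H_k\ge2\gamma\min_Jr-o(1)$. □

## 4 CONVERGENCE PROPERTIES

In Sub-sections 4.1 and 4.2 the input space is arbitrary and $h$ is bounded and measurable. We consider (E) with $\tau\|h\|_\infty\le1/2$, and (R). For (R), set $\tau=1$ and read sums as integrals.

### 4.1 An Entropy Identity

For (E), let $\Lambda_k=D(P_k\|P_{k+1})$. Then

$$\log(L_{k+1}/L_k)=\tau(H_k-2F_k)-\Lambda_k. \tag{9}$$

Put $\Delta=P_{k+1}-P_k$ and $\Sigma=\Lambda_k+D(P_{k+1}\|P_k)$. By (9), $\int H_k\,d\Delta=\Sigma/\tau$, and Pinsker's inequality gives $\|\Delta\|_1^2\le\Sigma$. Therefore

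$$F_{k+1}-F_k=\int H_k\,d\Delta+\iint h\,d\Delta\,d\Delta\ge\frac{\Sigma}{2\tau}\ge\frac{\Lambda_k}{2\tau}. \tag{10}$$

For (R), (9) holds in differential form with $\Lambda_k=0$, and $dF_k/dk=Var_k(H_k)$. In both cases $F_k$ increases to a limit $F_\infty$.

**Theorem 3** *For (E) with $\tau\|h\|_\infty\le1/2$, and for (R), all times $a<b$ satisfy*

$$\|P_a-P_b\|_1^2\le8\tau\sum_{a\le j<b}(F_b-F_j). \tag{11}$$

*If $\sum_j(F_\infty-F_j)<\infty$, then $P_k$ converges in total variation to some $P^*$, and*

$$D(P^*\|P_k)\le2\tau\sum_{j\ge k}(F_\infty-F_j).$$

*Proof.* For $a\le s<b$, (9) gives

$$D(P_s\|P_a)=\sum_{a\le j<s}\big[\tau(E_sH_j-2F_j)-\Lambda_j\big],$$

$$D(P_s\|P_b)=-\sum_{s\le j<b}\big[\tau(E_sH_j-2F_j)-\Lambda_j\big].$$

Add these and sum over $s$. Symmetry of $h$ gives $E_sH_j=E_jH_s$, so all cross terms cancel. We obtain the identity

$$\sum_{a\le s<b}\big[D(P_s\|P_a)+D(P_s\|P_b)\big]=\sum_{a\le j<s<b}\big[2\tau(F_s-F_j)+\Lambda_s-\Lambda_j\big]+\sum_{a\le s<b}\Lambda_s. \tag{12}$$

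By (10), $2\tau(F_s-F_j)+\Lambda_s\le2\tau(F_b-F_j)$ whenever $j\le s<b$. The right side of (12) is thus at most

$$2\tau(b-a)\sum_{a\le j<b}(F_b-F_j).$$

By Pinsker's inequality and the triangle inequality, each term on the left is at least $\frac14\|P_a-P_b\|_1^2$. This proves (11).

If the gaps are summable, (11) makes $P_k$ a Cauchy sequence. For the last claim, divide (12) by $b-a$, discard $D(P_s\|P_b)$, and let $b\to\infty$, using lower semicontinuity of $D(\cdot\|P_a)$. □

Theorem 1 shows that summability cannot be replaced by the bound $F_\infty-F_k=O(1/k)$.

### 4.2 Iterates That Remain in a Ball

Since $D(P\|P_0)\le\log(1+\chi^2(P,P_0))$, the next result applies to every run that stays feasible for (1) with $\eta<\infty$.

**Theorem 4** *Consider (E) with $\tau\|h\|_\infty\le1/2$, or (R). Suppose that $D(P_k\|P_0)$ is bounded along some sequence of times tending to infinity, and that one of the following holds:*

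1. *$P_0$ has a density on a compact cube $\mathcal X$, and $h$ is real-analytic near $\mathcal X^2$;*
2. *$D(P_0\|P_k)$ is bounded along the same sequence;*
3. *$h$ is negative semi-definite.*

*Then $P_k$ converges in total variation. In cases 1 and 2, the limit $P^*$ is the unique minimizer of $D(\cdot\|P_0)$ among distributions whose symmetrization is $P_0$-a.s. constant, and*

$$F_\infty-F_k\le\frac{D(P^*\|P_0)}{2\tau k}.$$

*Proof.* First, $Var_k(H_k)\to0$. For (E), this follows from (10) and $\Lambda_k\ge c\,Var_k(H_k)$. For (R), the variance is integrable and Lipschitz in time.

Along the given sequence the $L_k$ are uniformly integrable. A subsequence converges weakly in $L^1(P_0)$ to the density $L^*$ of some $P^*$ with $D(P^*\|P_0)<\infty$. Along it, $H_k\to H^*$ pointwise and boundedly. Uniform integrability then gives $F(P^*)=F_\infty$ and $Var^*(H^*)=0$. Thus $H^*=2F_\infty$ almost everywhere on $\{L^*>0\}$. By (9),

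$$D(P^*\|P_{k+1})-D(P^*\|P_k)=-\tau(E_kH^*-2F_k)+\Lambda_k. \tag{13}$$

In case 1, $H^*$ is analytic and is constant on a set of positive Lebesgue measure, so it is constant on $\mathcal X$. In case 2, lower semicontinuity gives $D(P_0\|P^*)<\infty$, so $L^*>0$ almost surely. In either case $E_kH^*=2F_\infty$ for every $k$.

By (10), the right side of (13) is then at most $-2\tau(F_\infty-F_{k+1})$. For (R), the corresponding derivative is $-2(F_\infty-F_k)$. Summing proves that the gaps are summable, and their monotonicity gives the stated rate. Theorem 3 yields convergence to $P^*$, with $D(P^*\|P_k)\to0$.

Let $P$ be another distribution with finite divergence from $P_0$ and constant symmetrization. By symmetry of $h$, its constant is $E_PH^*=2F_\infty$. So $D(P\|P_k)$ has the same increments as $D(P^*\|P_k)$, and

$$D(P\|P_0)-D(P^*\|P_0)=\lim_kD(P\|P_k)\ge D(P\|P^*).$$

This identifies $P^*$ as the unique minimizer.

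In case 3, concavity gives $E_kH^*-2F_k\ge F_\infty-F_k$, as in the usual analysis of mirror ascent (Chizat 2022). Since $\sum\Lambda_k<\infty$, (13) again makes the gaps summable. □

### 4.3 Smooth Costs

**Theorem 5** *For each of the three schemes and every $\eta>0$, there are a symmetric $C^\infty$ cost on $[0,1]^2$, of arbitrarily small supremum norm, and a benchmark with a density, such that $\chi^2(P_k,P_0)<\eta$ for all $k$ and $P_k$ has no weak limit.*

*Proof.* Take disjoint closed intervals $U_1,U_2,S_1,S_2,\dots$ in $(0,1]$ that accumulate only at $0$. Let $P_0$ be uniform on each, with unnormalized weights $w(U_1)=w(U_2)=1$ and $w(S_j)=\omega_j$. Write $m_j$ for the current probability of $S_j$, and fix a small $\theta>0$.

The cost is $h=\sum_j\mu_jh_j$, where $h_j$ is built from indicators of these intervals. Replace each indicator by a smooth function that agrees with it on the support of $P_0$. We choose the terms successively. Stage $j$ imposes strict conditions over a finite time, so they survive if all later $\mu_i$ are small enough. Taking the $\mu_j$ smaller still makes $h$ smooth and as small as desired.

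*Scheme (LG).* Let $\omega_j=\theta^4/j^2$. Suppose that the first $j-1$ steps, run with the terms already chosen, remove $S_1,\dots,S_{j-1}$ in turn. Those terms then vanish on the remaining support. Put

$$h_j=\tfrac12\big(1_{S_j}\otimes b+b\otimes1_{S_j}\big),\qquad b=\pm1_{U_1}-c_j,$$

where $c_j$ makes the current mean of $b$ equal to $-g$, with $g=2\sqrt{m_j}$. Up to a constant, the symmetrization of $h_j$ is

$$H=-g1_{S_j}\pm m_j1_{U_1}.$$

As $m_j\to0$, we have $\tau^B\sim1/g$ and $Var(H)\ge(4-o(1))m_j^2$. Also,

$$\big|E[h_j\bar H\bar H]\big|=\big|Cov(1_{S_j},H)\,Cov(b,H)\big|\le\big(\tfrac14+o(1)\big)gm_j^2.$$

Hence the line search does not bind. The step removes $S_j$, multiplies $w(U_1)$ by $1\pm\sqrt{m_j}/2$, and leaves the other weights unchanged. It does not depend on the scale $\mu_j$.

With rapidly decreasing $\mu_j$, the full iteration takes these steps, with relative errors at most $\theta^32^{-j}$ in the surviving weights. Since $\sqrt{m_j}\asymp\theta^2/j$ is not summable, we can choose the signs so that $\log(w(U_1)/w(U_2))$ crosses $[0,\theta]$ infinitely often while remaining $O(\theta)$. All iterates satisfy $\chi^2=O(\theta^2)$, so the ball constraint is inactive.

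*Schemes (E) and (R).* Take $\tau=1$ for (R). Let $\omega_j=\theta^22^{-j}$. With $U=U_1$ for odd $j$ and $U=U_2$ for even $j$, put

$$h_j=\tfrac12\big[1_{S_j}\otimes(1_U-2)+(1_U-2)\otimes1_{S_j}+\rho_j1_{S_j}\otimes1_{S_j}\big].$$

In each step this term adds $\tau\mu_j(P(U)-2+\rho_jm_j)$ to $\log w(S_j)$. It also adds $\tau\mu_jm_j$ to $\log w(U)$, and we call the sum of the latter increments its *push*.

Call $S_j$ *spent* once $\rho_jw(S_j)<1/2$. Since $m_j\le w(S_j)$, its weight then decays at rate at least $\tau\mu_j/2$ forever. If $\tau\mu_j\le1$, its remaining push is at most $3w(S_j)$.

Put $W_j=3e^{(j+1)\theta}$, $\epsilon_j=\theta2^{-j}/10$ and $k_0=0$. We construct times $k_1<k_2<\cdots$ such that:

- the push of $S_j$ is below $\epsilon_j$ at time $k_{j-1}$, and differs from $\theta$ by less than $\epsilon_j$ at time $k_j$;
- $w(S_j)<8W_j\omega_j$ up to time $k_j$, when $S_j$ is spent and $3w(S_j)<\epsilon_j$.

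At stage $j$, let $\bar\rho=4W_j/\omega_j$. Choose $\mu_j$ so small that the earlier conditions, and the condition at time $k_{j-1}$, hold for every $\rho_j\in[0,\bar\rho]$. With later terms omitted, let $\Pi(\rho)\in(0,\infty]$ be the total push of $S_j$ when $\rho_j=\rho$.

The function $\Pi$ is lower semicontinuous. If $\Pi(\rho)<\infty$, then $w(S_j)\to0$, so $S_j$ is spent with arbitrarily small weight at a finite time. The same then holds for nearby $\rho$. Hence $\Pi$ is continuous.

If $\rho<1/(2\omega_j)$, then $\Pi(\rho)\le3\omega_j<\theta$. Suppose instead that $\rho\ge1/(2\omega_j)$ and $\Pi(\rho)\le\theta$. The other intervals then have total weight at most $W_j$. It follows that $w(S_j)<4W_j/\rho$ at all times. Otherwise $\rho m_j\ge2$, the weight would never decrease again, and the push would be infinite.

This last bound fails at time $0$ when $\rho=\bar\rho$, so $\Pi(\bar\rho)>\theta$. Choose $\rho_j$ with $\Pi(\rho_j)=\theta$. Then $w(S_j)<8W_j\omega_j$ throughout, and a large $k_j$ completes the stage.

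For the full cost, $\log(w(U_1)/w(U_2))$ is always $O(\theta)$. At the times $k_j$ it lies alternately within $\theta/5$ of $\theta$ and of $0$. Finally,

$$\chi^2(P_k,P_0)=O\Big(\theta^2+\sum_j\omega_jW_j^2\Big)=O(\theta^2).\qquad\square$$

## 5 THE THREE-POINT EXAMPLE

Example 1 is (2) with $N=d=3$, $\psi=(l_1,l_2,l_3)$ and $\varphi=2M\psi$. By Proposition 1, the iteration tracks a solution of

$$\dot z=M\pi+O(\varepsilon),\qquad \pi=p(z,0),$$

with $\pi(0)=(\frac14,\frac12,\frac14)+O(\varepsilon)$. Along this solution,

$$\frac d{ds}\log(\pi_1\pi_2\pi_3)=-1+3(\pi_1\pi_2+\pi_2\pi_3+\pi_3\pi_1)+O(\varepsilon).$$

The right side is negative outside a small neighborhood of $(\frac13,\frac13,\frac13)$. The product starts near $1/32$, so it stays below $1/30$.

Suppose that $P_k$ converged weakly, to masses $p^*$ on the three nodes. If $p_i^*>0$, then $z_j-z_i$ is bounded above for every $j$. This forces

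$$(Mp^*)_j\le(Mp^*)_i+O(\varepsilon).$$

If this happened for arbitrarily small $\varepsilon$, we would obtain a symmetric Nash equilibrium of $M$ with $p_1p_2p_3\le1/30$. The only such equilibrium of rock–paper–scissors is uniform, with product $1/27$. Hence the iterates do not converge.

The same argument applies to all three schemes, and to every benchmark density that is $C^1$-close to uniform. On any finite set of particles, by contrast, (R) converges by the theorem of Losert and Akin (1983). Convergence of a particle approximation therefore does not establish convergence of the iteration it approximates.

## REFERENCES

Anagnostides, I., I. Panageas, N. Patris, and T. Sandholm. 2026. "Follow the regularized leader does not converge in constrained optimization". *arXiv:2610.35004*.

Andrade, G. P., R. Frongillo, and G. Piliouras. 2021. "Learning in matrix games can be arbitrarily complex". In *Proceedings of the 34th Conference on Learning Theory*.

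Chizat, L. 2022. "Convergence rates of gradient methods for convex optimization in the space of measures". *Open Journal of Mathematical Optimization* 3.

Ghosh, S., and H. Lam. 2019. "Robust analysis in stochastic simulation: Computation and performance guarantees". *Operations Research* 67 (1): 232–249.

Glasserman, P., and X. Xu. 2014. "Robust risk measurement and model risk". *Quantitative Finance* 14 (1): 29–58.

Jabin, P.-E., and G. Raoul. 2011. "On selection dynamics for competitive interactions". *Journal of Mathematical Biology* 63: 493–517.

Katok, A., and B. Hasselblatt. 1995. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Lam, H., and S. Ghosh. 2013. "Iterative methods for robust estimation under bivariate distributional uncertainty". In *Proceedings of the 2013 Winter Simulation Conference*.

Łojasiewicz, S. 1984. "Sur les trajectoires du gradient d'une fonction analytique". In *Seminari di Geometria 1982–1983*, 115–117. Università di Bologna.

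Losert, V., and E. Akin. 1983. "Dynamics of games and genes: Discrete versus continuous time". *Journal of Mathematical Biology* 17: 241–251.

Oechssler, J., and F. Riedel. 2002. "On the dynamic foundation of evolutionary stability in continuous models". *Journal of Economic Theory* 107 (2): 223–252.

Palaiopanos, G., I. Panageas, and G. Piliouras. 2017. "Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos". In *Advances in Neural Information Processing Systems 30*.

Smale, S. 1976. "On the differential equations of species in competition". *Journal of Mathematical Biology* 3: 5–7.

Wilson, F. W. 1969. "Smoothing derivatives of functions and applications". *Transactions of the American Mathematical Society* 139: 413–428.
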